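\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CX}{C_{\mbox{\tiny XSTPIR}}}

\begin{document}
\title{Reusing the Storage Noise: The Asymptotic Capacity of $X$-Secure $T$-Private Information Retrieval with $J$-Fold Symmetric Security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $X$-secure $T$-private information retrieval (XSTPIR), the noise that hides the data from the servers can also hide the undesired messages from the user. This noise is drawn only once, and we ask how many retrievals it can protect. A scheme is $J$-fold symmetrically secure if $J$ users who send valid queries to stateless servers, and pool their answers, learn exactly nothing beyond the messages they requested. With $N$ servers, the capacity under this constraint is shown to approach $(1-\max\{X+T,JT\}/N)^+$ as the number of messages $K$ grows. It is found for every $K\geq 2$ if $JT\geq X+T$ or $N\leq X+T$. If $JT\leq X$, every XSTPIR scheme with linear decoding can be made $J$-fold symmetrically secure with no extra download. We also find the exact lifetime of the unmodified cross subspace alignment scheme, for $X\geq1$ and $L=N-X-T\geq 1$. After $J$ independent retrievals of $\kappa<K$ distinct messages over a large field, the other messages remain hidden with high probability if and only if $J\leq\min\{K(L-1)+\kappa,\ XKL/(X+T)\}$.
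\end{abstract}

\section{Introduction}

A database is stored once and read many times. In this work we study what repeated reading does to the security of $X$-secure $T$-private information retrieval (XSTPIR). In XSTPIR, $K$ messages are kept at $N$ servers so that any $X$ servers know nothing about them, and a user retrieves one message so that any $T$ servers know nothing about its index. The rate is the number of desired symbols per downloaded symbol, and the capacity is the supremum of the rate. Jia, Sun and Jafar \cite{JSJ} introduced cross subspace alignment (CSA) and proved that
\begin{align}
\lim_{K\to\infty}\CX(N,K,X,T)&=\left(1-\frac{X+T}{N}\right)^+,\label{eq:jsj1}\\
\CX(N,K,X,T)&=\frac{N-X}{NK}\qquad\text{if }N\leq X+T.\label{eq:jsj2}
\end{align}

They also noticed that for $T=1$ the CSA scheme is \emph{symmetrically secure}: the user learns nothing about the other messages. With replicated data, this property requires secret randomness shared by the servers \cite{GIKM}. The capacity is then $1-T/N$, and a retrieval uses up $T/(N-T)$ random symbols per desired symbol \cite{SJ,WS}. Masks of the same kind make CSA symmetrically secure for any $T$ \cite{LJJ,ANVU}. Other work treats general collusion patterns \cite{CLK}, randomness partly known to the user \cite{WU}, and graph based storage \cite{MU}. These capacity results concern one retrieval. To repeat them, the servers must agree on an unused mask each time. The observation in \cite{JSJ} is different, because there the mask is the storage noise itself, which never changes. This raises a question that, to our knowledge, has not been studied. \emph{For how many retrievals can one fixed secure storage remain symmetrically secure, and at what rate?}

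The closest ideas come from cryptography. Non-interactive multiparty computation \cite{BGIKMP} and robust conditional disclosure of secrets \cite{ABNP} retain security when one random string is used with several inputs. In distributed oblivious transfer \cite{NP,BDDS}, servers evaluate a secret polynomial along a curve chosen by the receiver, a device that we also use. These works do not address the download capacity considered here.

Call a scheme $J$-fold symmetrically secure if $J$ users of the same storage jointly learn nothing beyond the messages they request. The users send valid queries, the servers keep no state, and the leakage must be zero. Our main result is that the capacity $C_J$ of this problem satisfies
\begin{align}
\lim_{K\to\infty}C_J(N,K,X,T)=\left(1-\frac{\max\{X+T,\,JT\}}{N}\right)^+.
\end{align}
The case $J=1$ follows from \cite{JSJ,ANVU}. For finite $K$ we find $C_J$ exactly when $JT\geq X+T$ or $N\leq X+T$. The second case is new already for $J=1$, where it settles, for $N\leq X+T$, the symmetric capacity problem posed in \cite{JSJ}. We further show that symmetric security costs a linearly decodable scheme no download when $JT\leq X$. Finally, we find the exact number of independent retrievals that the original CSA scheme survives over a large field. It is typically linear in $K$, for every $T$. Section \ref{sec:results} states and discusses these results.

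\emph{Notation:} We write $[1:n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. A set used as a subscript collects the corresponding variables. The symbol $\delta_{k\theta}$ is $1$ if $k=\theta$ and $0$ otherwise. The space of polynomials in $\alpha$ of degree less than $d$ is $\cP_d$, with $\cP_d=\{0\}$ for $d\leq 0$. Entropies are in $|\F|$-ary units, where $\F$ is the finite field of the scheme.

\section{$J$-Fold Symmetric Security: Problem Statement}

Throughout, $K\geq 2$, $0\leq X<N$, $1\leq T\leq N$ and $J\geq 1$. A single retrieval is modeled as in \cite{JSJ}. The messages $W=(W_1,\dots,W_K)$ are independent and uniform over $\F^L$, where the scheme chooses $\F$ and $L$. Server $n$ stores $S_n$, of unconstrained size, subject to
\begin{align}
\text{[$X$-Security]}&& I(S_{\cX};W)&=0&&\text{for all }\cX\subset[1:N],\ |\cX|=X.
\end{align}
A user who wants $W_\theta$ draws a query tuple $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$ from a discrete distribution, independently of the messages and the storage. We require
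\begin{align}
\text{[$T$-Privacy]}&& \text{the law of }Q^{[\theta]}_{\cT}\text{ does not depend on }\theta,&&\text{for all }|\cT|=T.
\end{align}
A tuple $q=(q_1,\dots,q_N)$ is \emph{valid for $\theta$} if $\Pr(Q^{[\theta]}=q)>0$. Server $n$ replies to $q_n$ with $A_n(q_n)$, a function of $q_n$ and $S_n$ that consists of $\ell_n(q_n)$ symbols. We write $A(q)$ for all $N$ answers, and $A_{\cU}(q)$ for those of the servers in $\cU$.
\begin{align}
\text{[Correctness]}&& H(W_\theta\mid A(q))&=0&&\text{for all $q$ valid for $\theta$}.
\end{align}
The rate is $L/D$, where $D$ is the expected download of one retrieval.

Now let $J$ users choose independent uniform indices $\theta_1,\dots,\theta_J$ and draw their tuples $Q^1,\dots,Q^J$ independently. The servers are stateless, so the same storage and the same functions $A_n$ serve everyone. The new constraint is
\begin{align}
\text{[$J$-Fold Sym-Security]}\quad I\big(W;A(Q^1),\dots,A(Q^J)\,\big|\,(Q^j,\theta_j,W_{\theta_j})_{j\in[1:J]}\big)=0.\label{eq:sym}
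\end{align}
Since the queries are discrete and independent of the storage, \eqref{eq:sym} is equivalent to the following statement.
\begin{quote}
$(\star)$ Whenever $q^1,\dots,q^J$ are valid for $\theta_1,\dots,\theta_J$, the law of $(A(q^1),\dots,A(q^J))$ given $W$ depends only on $W_{\theta_1},\dots,W_{\theta_J}$.
\end{quote}
In particular, the constraint also covers users who coordinate their random choices. The capacity $C_J(N,K,X,T)$ is the supremum of the rates of schemes that meet all four constraints, and is $0$ if there are none. Dropping \eqref{eq:sym} gives $\CX$.

A scheme is \emph{linearly decodable} if it has finitely many valid tuples and, for each $\theta$ and each $q$ valid for $\theta$, there is a \emph{decoding matrix} ${\bf D}={\bf D}(\theta,q)$ with ${\bf D}A(q)=W_\theta$. Each column of ${\bf D}$ belongs to one server. The storage and the answers of such a scheme need not be linear.

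\section{Capacity with Reused Noise: Results and Observations}\label{sec:results}

\subsection{Results}
We begin with an upper bound.
\begin{theorem}\label{thm:converse}
\begin{align}
C_J(N,K,X,T)\leq\min\left\{\CX(N,K,X,T),\ \left(1-\frac{JT}{N}\right)^+\right\}.\label{eq:bound}
\end{align}
\end{theorem}
The proof is in Section \ref{sec:converse}. The idea is that any $T$ queries from a request for $W_2$ can also occur in a request for $W_1$. Hence $J$ users who all request $W_1$ may hold $JT$ answers of a single request for $W_2$, and those answers must be useless. Our main theorem shows that the bound is tight as $K\to\infty$.

\begin{theorem}\label{thm:main}
For every $K\geq2$,
\begin{align}
C_J(N,K,X,T)\geq\left(1-\frac{\max\{X+T,\,JT\}}{N}\right)^+.\label{eq:main}
\end{align}
Equality holds in the limit $K\to\infty$. If $JT\geq X+T$, it holds for every $K\geq 2$.
\end{theorem}
The scheme is given in Section \ref{sec:main}. It keeps the queries and the decoder of CSA, but its answers have degree $J$ in the query.

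For finite $K$ the best XSTPIR schemes exceed the rate \eqref{eq:jsj1}. Their answer lengths may vary, and their decoding matrices may be unknown to the servers. The next theorem, proved in Section \ref{sec:upgrade}, allows both.

\begin{theorem}\label{thm:upgrade}
Consider a linearly decodable XSTPIR scheme whose decoding matrices keep rank $L$ when the columns of any $JT$ or fewer servers are deleted. It can be made $J$-fold symmetrically secure, with the same download, by enlarging the queries and the storage. The rank condition always holds if $JT\leq X$. It also holds in every linearly decodable $J$-fold symmetrically secure scheme.
\end{theorem}

This leads to the exact capacity in the regime of \eqref{eq:jsj2}, proved in Section \ref{sec:few}.
\begin{theorem}\label{thm:few}
If $N\leq X+T$, then for all $K\geq 2$ and $J\geq 1$,
\begin{align}
C_J(N,K,X,T)=\min\left\{\frac{N-X}{NK},\ \left(1-\frac{JT}{N}\right)^+\right\}.
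\end{align}
\end{theorem}

The last theorem concerns the CSA scheme exactly as it appears in \cite[Section 6]{JSJ}, with no added noise. Here the users draw their queries independently, and we allow an exceptional event whose probability vanishes with the field size.
\begin{theorem}\label{thm:life}
Let $X\geq 1$ and $L=N-X-T\geq1$. Suppose that $J$ users run the CSA scheme independently on the same storage, with fixed indices that take $\kappa<K$ distinct values. With probability at least $1-(XKL+1)/|\F|$ over the queries, the following holds. If
\begin{align}
J\leq\min\left\{K(L-1)+\kappa,\ \frac{XKL}{X+T}\right\},\label{eq:life}
\end{align}
then the law of the answers given $W$ depends only on the requested messages. Otherwise, the answers determine a nonzero linear combination of symbols of the unrequested messages.
\end{theorem}
The proof is in Section \ref{sec:life}. The second term in \eqref{eq:life} says that the storage contains $XKL$ noise symbols and that each retrieval uses $X+T$ of them. The first term is a separate obstruction, which we explain next.

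\subsection{Observations}
\subsubsection{What Fails on the Second Retrieval}\label{sec:fail}
Take $N=3$ and $X=T=1$. After a shift of the constants $\alpha_n$, CSA stores $W_k+\alpha_nZ_k$ at Server $n$ and sends it $\delta_{k\theta}+\alpha_nz_k$, for each $k$. The server returns the inner product. The user interpolates a quadratic in $\alpha$, whose linear coefficient is
\begin{align}
Z_\theta+\sum_k z_kW_k.
\end{align}
Only the single noise symbol $Z_\theta$ protects this sum. A second user who requests the same message, with query noise $z'_k$, sees the same $Z_\theta$. Together they obtain $\sum_k(z_k-z_k')W_k$. This is the first term of \eqref{eq:life}, which reads $J\leq\kappa$ when $L=1$. Requests for distinct messages are safe up to $J=K/2$. With one more server, the noise of each message symbol helps to protect the other symbol, and any $K$ requests are safe with high probability.

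\subsubsection{Secure Storage Pays for Reuse}
The costs $X+T$ and $JT$ enter \eqref{eq:main} through their maximum, because both kinds of noise align in the same interference space. Thus $1+\lfloor X/T\rfloor$ retrievals are protected perfectly at no asymptotic cost. Each further retrieval costs at most $T/N$ in rate, and no scheme protects $\lceil N/T\rceil$ of them.

In \cite[Corollaries 2--4]{JSJ}, symmetric security was found to be free for $T=1$ in three settings, by three separate arguments. For $X\geq1$, Theorem \ref{thm:upgrade} gives a common reason, namely $T\leq X$. For $T>X$ there can be a loss. For example, with $(N,K,X,T)=(4,2,1,3)$, Theorem \ref{thm:few} gives $C_1=1/4$, whereas $\CX=3/8$.

If $T$ divides $X$, then every $J$ satisfies $JT\leq X$ or $JT\geq X+T$. In that case \eqref{eq:bound} is an equality for all $K$ and $J$, provided both capacities are taken over linearly decodable schemes.

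\subsubsection{Zero Leakage and the Amount of Noise}
Theorem \ref{thm:converse} relies on $(\star)$ holding for all valid queries. If the users are trusted to randomize independently and a small failure probability is acceptable, a random label in the query can select one of many stored masks, and the rate \eqref{eq:jsj1} is available for any $J$. Users who pick the same label defeat this method, and a stateless server cannot notice. Protection against such users takes an amount of noise that is quadratic in $J$.

\begin{proposition}\label{prop:noise}
Let $E=\max\{X+T,JT\}<N$.
\begin{enumerate}
\item[(a)] If $K\geq J$, every $J$-fold symmetrically secure scheme satisfies
\begin{align}
\frac{H(S_{[1:N]}\mid W)}{L}\geq\sum_{j=1}^J\frac{jT}{N-jT}\geq\frac{J(J+1)T}{2N}.\label{eq:noise}
\end{align}
\item[(b)] Over a large enough field, the rate \eqref{eq:main} is achievable with $L=N-E$ when each server stores $KL$ CSA shares and $JE$ common random symbols. For $X=0$, the left side of \eqref{eq:noise} is then $J^2T/(N-JT)$.
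\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:noise}. For $J=1$ and $X=0$, both parts give the known value $T/(N-T)$.

\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}
The following lemma is needed here only for $i=0$. The general case is used in the appendix.

\begin{lemma}\label{lem:cover}
Consider a $J$-fold symmetrically secure scheme. Let $0\leq i<J$, let $q^1,\dots,q^i$ be valid for $\theta_1,\dots,\theta_i$, let $q$ be any valid tuple, and let $|\cU|\leq(J-i)T$. Then the law of $(A(q^1),\dots,A(q^i),A_{\cU}(q))$ given $W$ depends only on $W_{\theta_1},\dots,W_{\theta_i}$.
\end{lemma}
{\it Proof:} Cover $\cU$ by $J-i$ sets of size $T$, and fix any $k\in[1:K]$. By $T$-privacy, for each covering set there is a tuple that is valid for $k$ and agrees with $q$ on that set. The answers to these $J-i$ tuples include $A_{\cU}(q)$. By $(\star)$, the law in question depends only on $W_{\theta_1},\dots,W_{\theta_i},W_k$. This holds for two different values of $k$, so the dependence on $W_k$ can be dropped. $\hfill\square$

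\medskip
Let $q$ be valid for $\theta$. By the lemma, any $JT$ or fewer of its answers are independent of $W$. If $JT\geq N$, this contradicts correctness, so $C_J=0$. Otherwise, for each $\cU$ of size $JT$,
\begin{align}
L=I(W_\theta;A(q))=I(W_\theta;A(q)\mid A_{\cU}(q))\leq\sum_{n\notin\cU}\ell_n(q_n).
\end{align}
Averaging over $\cU$ and then over $q$ gives $L\leq(1-JT/N)D$. The bound $C_J\leq\CX$ holds by definition. $\hfill\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
The claims of equality follow from \eqref{eq:main}, Theorem \ref{thm:converse} and \eqref{eq:jsj1}. To prove \eqref{eq:main}, assume that $E=\max\{X+T,JT\}<N$ and put $L=N-E$. Fix distinct elements $\alpha_1,\dots,\alpha_N,f_1,\dots,f_L$ of $\F$.

\emph{Storage.} Independently for each message symbol $W_{kl}$, draw a polynomial
\begin{align}
F_{kl}(\alpha,y)=\sum_{i=0}^J s_{kli}(\alpha)\,y^i,\qquad\deg s_{kli}\leq E-iT,\label{eq:F}
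\end{align}
uniformly subject to
\begin{align}
F_{kl}(f_l,0)=0,\qquad F_{kl}(f_l,1)=W_{kl}.\label{eq:Fcon}
\end{align}
Server $n$ stores the univariate polynomials $F_{kl}(\alpha_n,y)$, a total of $(J+1)KL$ symbols.

\emph{Queries and answers.} The user draws independent uniform $z_{kl}\in\cP_T$, forms
\begin{align}
q_{kl}(\alpha)=\delta_{k\theta}+(\alpha-f_l)z_{kl}(\alpha),\label{eq:query}
\end{align}
and sends all values $q_{kl}(\alpha_n)$ to Server $n$. The answer is the single symbol
\begin{align}
A_n=\sum_{k=1}^K\sum_{l=1}^L\frac{F_{kl}(\alpha_n,q_{kl}(\alpha_n))}{\alpha_n-f_l}.
\end{align}
Any $T$ evaluations of $z_{kl}$ are uniform, so the scheme is $T$-private.

\emph{Correctness.} The polynomial $F_{kl}(\alpha,q_{kl}(\alpha))$ has degree at most $E$, and its value at $f_l$ is $\delta_{k\theta}W_{kl}$. Therefore
\begin{align}
A_n=\sum_{l=1}^L\frac{W_{\theta l}}{\alpha_n-f_l}+I(\alpha_n)\qquad\text{for some }I\in\cP_E.\label{eq:align}
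\end{align}
This is the alignment of \cite{JSJ}. Over the common denominator $\prod_l(\alpha-f_l)$, the rational function in \eqref{eq:align} has a numerator of degree less than $N$. The $N$ answers determine this function, and hence both $W_\theta$ and $I$.

\emph{Security.} Suppose that $G(\alpha,y)$ obeys the degree bounds in \eqref{eq:F}, with $G(f_l,0)=0$ and $G(f_l,1)=w$. Adding $G$ is a bijection from the polynomials allowed for the value $W_{kl}$ to those allowed for $W_{kl}+w$. So an observation that is unchanged by adding $G$ has the same law under both values.

For a set $\cX$ of $X$ servers, take
\begin{align}
G(\alpha,y)=wy\prod_{n\in\cX}\frac{\alpha-\alpha_n}{f_l-\alpha_n}.
\end{align}
This is allowed because $X\leq E-T$, and it does not change $S_{\cX}$. As $k,l,w$ are arbitrary, the storage is $X$-secure.

For $J$ valid tuples with query polynomials $q^j_{kl}$, and a message $k$ requested by none of them, take
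\begin{align}
G(\alpha,y)=w\prod_{j=1}^J\big(y-q^j_{kl}(\alpha)\big).\label{eq:shift}
\end{align}
The coefficient of $y^i$ has degree at most $(J-i)T\leq E-iT$. Since every $q^j_{kl}(f_l)$ is zero, $G(f_l,y)=wy^J$. Moreover, $G(\alpha,q^j_{kl}(\alpha))=0$ for each $j$, so none of the $JN$ answers changes. This proves $(\star)$. The rate is $L/N=1-E/N$. $\hfill\square$

\subsection{Example: $J=2$ Users, $X=T=1$, $N=3$ Servers}
Here $L=1$. With $f_1=0$, the stored polynomial is
\begin{align}
F_k(\alpha,y)=(W_k+\alpha Z_k)y+R_k\,y(y-1)+\alpha R_k'+\alpha^2R_k'',
\end{align}
where $Z_k,R_k,R_k',R_k''$ are uniform noise. An unrequested message is queried at $y=\alpha z$ and contributes
\begin{align}
(W_k-R_k)z+R_k'+\alpha\,(R_kz^2+Z_kz+R_k'')
\end{align}
to the answer. Suppose that the two users have $z=a$ and $z=b$. Add $w$ to both $W_k$ and $R_k$, subtract $w(a+b)$ from $Z_k$, and add $wab$ to $R_k''$. The contribution changes by $\alpha w(z-a)(z-b)$, which is zero for both users. The leak of Section \ref{sec:fail} is gone, and the rate is still $1/3$.

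\section{Proof of Theorem \ref{thm:upgrade}}\label{sec:upgrade}
We first prove the two claims about the rank condition. Suppose that a decoding matrix has rank less than $L$ outside a set $\cU$ of servers. Then $\lambda{\bf D}$ is supported on $\cU$ for some row vector $\lambda\neq0$, and $\lambda W_\theta$ is a function of $A_{\cU}(q)$. For $|\cU|\leq X$ this contradicts $X$-security. For $|\cU|\leq JT$ it contradicts Lemma \ref{lem:cover} if the scheme is $J$-fold symmetrically secure.

Now assume the rank condition. We imitate \eqref{eq:shift}. Since the servers need not know ${\bf D}$, the user supplies the factor that depends on it.

\emph{Queries.} Let $s$ be the largest total download of the given scheme. After drawing $q$, the user computes ${\bf D}={\bf D}(\theta,q)$ and, for each $\cU$ with $|\cU|\leq(J-1)T$, the space
\begin{align}
\mathcal{K}_{\cU}=\{x:{\bf D}x=0,\ x\text{ is zero at the servers in }\cU\}.
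\end{align}
The user then draws the following, independently of each other.
\begin{enumerate}
\item Vectors $v_{\cT}\in\F^K$, one for each set $\cT$ of $T$ servers, uniform subject to $\sum_{\cT}v_{\cT,k}=\delta_{k\theta}$ for all $k$. The vector $v_{\cT}$ is sent to the servers outside $\cT$. This is replicated secret sharing \cite{ISN}.
\item For each $\cU$ as above and each $k$, a matrix ${\bf G}_{\cU,k}$ that is zero in the rows of $\cU$, uniform subject to ${\bf D}{\bf G}_{\cU,k}=\delta_{k\theta}{\bf I}_L$.
\item For each $\cU$ as above, a matrix ${\bf M}_{\cU}$ with $s$ columns, uniform subject to having column space $\mathcal{K}_{\cU}$.
\end{enumerate}
The rows of these matrices correspond to downloaded symbols, and each server receives its own rows.

\emph{Privacy.} Fix $(\theta,q)$ and a set $\cT$ of $T$ servers. They miss $v_{\cT}$, so the vectors they see are uniform. Since ${\bf D}$ has rank $L$ outside $\cU\cup\cT$, the matrices ${\bf G}_{\cU,k}$ exist and $\mathcal{K}_{\cU}$ projects onto all coordinates of $\cT\setminus\cU$. The corresponding rows of ${\bf G}_{\cU,k}$ are therefore uniform. Those of ${\bf M}_{\cU}$ have full row rank, and their law is invariant under right multiplication by invertible matrices. So they are uniform among matrices of full row rank. These laws depend only on the answer lengths at $\cT$, which are functions of $q_{\cT}$. Thus $T$-privacy is preserved.

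\emph{Storage and answers.} A \emph{table} $g$ assigns, to each server and each of its enlarged queries, a vector of the corresponding answer length. Say that $g$ \emph{encodes} $(w_1,\dots,w_K)$ if, for every $\theta$ and every enlarged tuple valid for $\theta$, the decoding matrix maps the selected entries of $g$ to $w_\theta$. The tables that encode zero form a finite vector space. The original answers form a table that encodes $W$.

Draw an independent uniform table that encodes zero. Each server stores its part of this table and adds the selected entry to its original answer. Correctness, $X$-security and the download are unaffected. Given $W$, the new table of answers is uniform among all tables that encode $W$.

\emph{Symmetric security.} Fix $J$ valid enlarged tuples, marked by superscripts $j\in[1:J]$. Fix also an index $k$ requested by none of them, and $w\in\F^L$. As in Section \ref{sec:main}, it suffices to find a table that encodes $w$ in position $k$ and zero elsewhere, and that vanishes on these $J$ tuples.

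Since $\theta_J\neq k$, the vector ${\bf G}^J_{\cU,k}w$ lies in the column space of ${\bf M}^J_{\cU}$. Choose $c_{\cU}$ with ${\bf G}^J_{\cU,k}w={\bf M}^J_{\cU}c_{\cU}$, and define
\begin{align}
g=\sum_{\cT_1,\dots,\cT_{J-1}}\ \prod_{j=1}^{J-1}\big(v_{\cT_j,k}-v^j_{\cT_j,k}\big)\cdot\big({\bf G}_{\cU,k}w-{\bf M}_{\cU}c_{\cU}\big),\qquad\cU=\bigcup_{j=1}^{J-1}\cT_j.
\end{align}
For $J=1$ there is one term, with $\cU=\emptyset$. In each term, a server in $\cU$ has zero rows, and a server outside $\cU$ can compute its rows from its own query. So $g$ is a table. On the $j^{th}$ tuple, the $j^{th}$ factor of every term vanishes. On an arbitrary tuple valid for $\theta$,
\begin{align}
{\bf D}g=\delta_{k\theta}\,w\prod_{j=1}^{J-1}(\delta_{k\theta}-\delta_{k\theta_j})=\delta_{k\theta}\,w,
\end{align}
as required. $\hfill\square$

\section{Proof of Theorem \ref{thm:few}}\label{sec:few}
The converse follows from Theorem \ref{thm:converse} and \eqref{eq:jsj2}. For achievability, assume $JT<N$ and put $L=\min\{N-X,\ K(N-JT)\}$. We use packed secret sharing \cite{FY}. Draw a polynomial in $\cP_{NK}$, uniformly subject to taking the $KL$ message symbols as its values at $KL$ fixed points. Give each server its values at $K$ further points, with all points distinct. Since $KL+KX\leq KN$, the storage is $X$-secure. The user downloads everything and interpolates. This is an XSTPIR scheme of rate $L/(NK)$, which is the claimed value.

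It remains to check the rank condition. Because $KJT+L\leq KN$, there is a polynomial in $\cP_{NK}$ that vanishes at all points of any given $JT$ servers and takes any given values at the $L$ points of $W_\theta$. So the decoding matrix has rank $L$ outside those servers, and Theorem \ref{thm:upgrade} applies. $\hfill\square$

\section{Proof of Theorem \ref{thm:life}}\label{sec:life}
Put $P=X+T$. We index message symbols by $c=(k,l)$ and call $f_l$ the \emph{pole} of $c$. In \cite{JSJ}, $f_l=-l$, but we use only that the poles are distinct. In the CSA scheme, Server $n$ stores the values at $\alpha_n$ of
\begin{align}
W_c+(\alpha-f_l)Z_c(\alpha),\qquad Z_c\text{ uniform in }\cP_X,\label{eq:csa}
\end{align}
and the queries are \eqref{eq:query}, up to public nonzero factors. Up to such factors, the answers of User $j$ have the form \eqref{eq:align} with $E=P$. They are equivalent to $W_{\theta_j}$ together with the interference polynomial
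\begin{align}
I^j=\sum_c q^j_cZ_c+\sum_cz^j_cW_c\in\cP_P.
\end{align}
Let ${\bf q}_c$ and ${\bf z}_c$ be the columns $(q_c^j)_j$ and $(z_c^j)_j$. Let ${\bf Q}$ be the $J\times KL$ polynomial matrix with columns ${\bf q}_c$, and define
\begin{align}
\Phi:\cP_X^{KL}\to\cP_P^J,\qquad\Phi(Z)={\bf Q}Z.
\end{align}
Number the messages so that $1,\dots,\kappa$ are the requested ones, and let $c^*=(K,L)$, which is unrequested.

If $\Phi$ is onto, then $(I^1,\dots,I^J)$ is uniform for every $W$, and nothing leaks. If ${\bf z}_{c^*}$ is outside the image of $\Phi$, apply a linear functional that vanishes on the image but not on ${\bf z}_{c^*}$. After subtracting the requested symbols, the users have a combination of unrequested symbols in which $W_{c^*}$ appears.

First suppose that $J>K(L-1)+\kappa$. The matrix ${\bf Q}(f_L)$ has at most $K(L-1)+\kappa$ nonzero columns, and ${\bf z}_{c^*}(f_L)$ is uniform in $\F^J$ and independent of it. So ${\bf z}_{c^*}$ is in the image of $\Phi$ with probability at most $1/|\F|$. From now on, assume $J\leq K(L-1)+\kappa$.

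Let $\Phi^+$ be the extension of $\Phi$ in which $Z_{c^*}$ ranges over $(\alpha-f_L)^{-1}\cP_{X+1}$. We say that column $c^*$ is \emph{extended}. Since ${\bf q}_{c^*}=(\alpha-f_L){\bf z}_{c^*}$, this appends the single vector ${\bf z}_{c^*}$ to the matrix of $\Phi$. Hence there is a leak whenever $\Phi^+$ is injective.

From the row of each repeated request, subtract the row of the first request for the same message, and then reorder the rows. This preserves ranks and leaves the $z^j_c$ uniform. Now the entry of ${\bf Q}$ in row $j$ and column $(k,l)$ is uniform of degree at most $T$, subject to its value at $f_l$ being $1$ if $j=k\leq\kappa$ and $0$ otherwise.

For the next two lemmas we work over the algebraic closure of $\F$. Call a $J\times KL$ matrix with entries of degree at most $T$ \emph{admissible} if its entry in row $j$ and column $(k,l)$ vanishes at $f_l$, except possibly when $j=k\leq\kappa$. We will construct admissible matrices of maximal rank, starting from the following building block.

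\begin{lemma}\label{lem:block}
Consider $r$ column indices and $h$ rows. Suppose that the columns have at most $P$ distinct poles, and that each pole belongs to at most $r-h$ of them. One column may be extended. Then there is an $h\times r$ matrix with entries of degree at most $T$, each column vanishing at its pole, whose associated map to $\cP_P^h$ is onto or injective.
\end{lemma}
{\it Proof:} Fix $P$ distinct points that include the poles. For each ordinary column, declare $X$ of the points \emph{active}, none of them its pole. For the extended column, declare any $X+1$ points active. Let $p_c$ be the monic polynomial whose roots are the inactive points of $c$, multiplied by $\alpha-f_L$ if $c$ is extended. Then $p_c$ has degree $T$ and vanishes at the pole of $c$. The product $p_cZ_c$ ranges over all polynomials in $\cP_P$ that vanish at the inactive points of $c$.

Take column $c$ to be ${\bf m}_cp_c$, where the ${\bf m}_c$ are constant vectors, any $h$ of which are independent. Evaluation at the $P$ points splits the map into a direct sum. If $a(u)$ columns are active at the point $u$, then the summand at $u$ maps dimension $a(u)$ to dimension $h$ and has rank $\min\{a(u),h\}$. So it suffices to avoid two points $u,v$ with $a(u)<h<a(v)$.

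Choose the active sets to minimize $\sum_ua(u)^2$, and suppose that such $u,v$ exist. Call a column \emph{blocked} if it is ordinary and has pole $u$. Some column $c$ is active at $v$ and not at $u$. If $c$ is not blocked, move its activity from $v$ to $u$. If it is blocked, note that at most $r-h$ columns are blocked and at most $h-1$ are active at $u$. So some column $c'$ is neither. If $c'$ is active at $v$, move it from $v$ to $u$. If not, then $c'$ has at least $X$ active points other than $v$, while $c$ has $X-1$. Hence some point $u'\neq u$ is active for $c'$ and not for $c$. Move $c'$ from $u'$ to $u$, and move $c$ from $v$ to $u'$. In every case $a(v)$ falls by one, $a(u)$ rises by one, and the other counts are unchanged. This contradicts minimality. $\hfill\square$

\begin{lemma}\label{lem:rank}
Let $J\leq K(L-1)+\kappa$. If $PJ\leq XKL$, then $\Phi$ is onto for some admissible matrix. If $PJ>XKL$, then $\Phi^+$ is injective for some admissible matrix.
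\end{lemma}
{\it Proof:} \emph{Case 1: $L\leq P$ and $J\leq K(L-1)$.} Each pole belongs to $K\leq KL-J$ columns. Apply Lemma \ref{lem:block} to the whole matrix and compare dimensions.

\emph{Case 2: $L>P$.} Write $KL=gP+r$ with $1\leq r\leq P$. List the columns in lexicographic order, and cut the list into $g$ groups of size $P$ and a last group of size $r$, which contains $c^*$. Within a group the poles are distinct. We use a block diagonal matrix. Each of the first $g$ groups gets $X$ rows, and Lemma \ref{lem:block} makes its map bijective.

Put $h=\lfloor Xr/P\rfloor\leq r-1$. With $h$ rows, Lemma \ref{lem:block} makes the map of the last group onto. With $h+1$ rows, its extended map can be made injective. This follows from the lemma if $h+1<r$, because $Xr+1\leq P(h+1)$, and from a diagonal matrix if $h+1=r$. Since $gX+h=\lfloor XKL/P\rfloor$, this settles $J=\lfloor XKL/P\rfloor$ and $J=\lfloor XKL/P\rfloor+1$. For smaller $J$ delete rows, and for larger $J$ add zero rows. Every entry vanishes at the pole of its column, so these matrices are admissible.

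\emph{Case 3: $J=K(L-1)+a$ with $1\leq a\leq\kappa$.} Put $d=P-TL$, so that
\begin{align}
XKL-PJ=(K-a)d-aTL.\label{eq:count}
\end{align}
Choose pairwise coprime $p_1,\dots,p_L$ of degree $T$ with $p_l(f_l)=0$, and let $p=\prod_lp_l$. We use a matrix of the form
\begin{align}
\begin{bmatrix}{\bf A}&{\bf B}\\{\bf 0}&{\bf C}\end{bmatrix},
\end{align}
up to the order of the rows. Here ${\bf A}$ and ${\bf C}$ are block diagonal, with one block for each message $k\leq a$ and $k>a$, respectively. The block of message $k$ contains $L-1$ rows that compute
\begin{align}
p_lZ_{kl}-p_LZ_{kL},\qquad l\in[1:L-1].
\end{align}
For $k\leq a$ it also contains row $k$. The entries $r_1,\dots,r_L$ of this row in this block may be any polynomials of degree at most $T$.

The kernel of ${\bf C}$ is given by $Z_{kl}=h_k\,p/p_l$ with $h_k\in\cP_d$, for $k>a$. When $c^*$ is extended, $h_K$ ranges over $(\alpha-f_L)^{-1}\cP_{d+1}$ instead. If $d\geq0$, each ordinary block of ${\bf C}$ has rank $LX-d=(L-1)P$, so ${\bf C}$ is onto.

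A block of ${\bf A}$ has determinant $\pm\sum_lr_l\,p/p_l$. By partial fractions, this can be any polynomial of degree $TL$. Choose these polynomials so that $\chi=\det{\bf A}$ has degree $aTL$, is squarefree, and is coprime to $p$. The coefficient of $\alpha^T$ in ${\bf A}$ is then invertible. So ${\bf A}$ is injective, and division with remainder gives
\begin{align}
\cP_P^{aL}={\bf A}\cP_X^{aL}\oplus\cP_T^{aL}.
\end{align}
The same division identifies $\cP_T^{aL}$ with the module $\mathcal{M}$ of polynomial vectors modulo multiples of ${\bf A}$. Thus $\mathcal{M}$ is the cokernel of ${\bf A}:\cP_X^{aL}\to\cP_P^{aL}$. Since $\chi$ is squarefree, $\mathcal{M}$ is isomorphic to the module of polynomials modulo $\chi$.

If $d<0$, then $PJ>XKL$ by \eqref{eq:count}. The extended ${\bf C}$ is injective, so $\Phi^+$ is injective with ${\bf B}={\bf 0}$.

Now let $d\geq 0$. For $k>a$, let column $(k,L)$ of ${\bf B}$ be $(\alpha-f_L){\bf b}_k$ with ${\bf b}_k\in\cP_T^{aL}$, and let the other columns be zero. The whole map is onto, or injective, if the map from $\ker{\bf C}$ to $\mathcal{M}$ induced by ${\bf B}$ is. This induced map is
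\begin{align}
(h_k)_{k>a}\mapsto\sum_{k>a}h_km_k,\qquad m_k=(\alpha-f_L)(p/p_L){\bf b}_k\in\mathcal{M}.
\end{align}
The factor $(\alpha-f_L)p/p_L$ is invertible modulo $\chi$, so we may choose the $m_k$ freely. Take $m_k=\alpha^{(k-a-1)d}$, with $m_K$ multiplied by $\alpha-f_L$ in the extended case. The induced map becomes reduction modulo $\chi$, on $\cP_{(K-a)d}$ in the ordinary case and on $\cP_{(K-a)d+1}$ in the extended case. By \eqref{eq:count}, the first is onto if $PJ\leq XKL$, and the second is injective if $PJ>XKL$. $\hfill\square$

\medskip
The admissible matrices form a vector space, and those that satisfy the conclusion of Lemma \ref{lem:rank} form a nonempty Zariski open subset. So one of them has all its exceptional entries nonzero at their poles. Scaling the columns makes these values $1$ and does not change the rank. Hence some maximal minor of $\Phi$ (if $PJ\leq XKL$) or of $\Phi^+$ (if $PJ>XKL$) is a nonzero polynomial in the coefficients of the $z_c^j$. Its degree is at most $XKL+1$. By the Schwartz--Zippel lemma \cite{Schwartz}, it vanishes at a uniform point over $\F$ with probability at most $(XKL+1)/|\F|$. This proves Theorem \ref{thm:life}. $\hfill\square$

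\section{Conclusion}
The noise in a secure storage system can protect more than one retrieval. With zero leakage, the asymptotic cost of $J$ retrievals is that $X+T$ is replaced by $\max\{X+T,JT\}$. With independent queries over a large field, the original CSA scheme lasts exactly as long as \eqref{eq:life} allows.

Some questions remain. We have not determined $C_J$ for finite $K$ when $JT<X+T<N$. For linearly decodable schemes, Theorem \ref{thm:upgrade} reduces this to XSTPIR without symmetric security, except for the at most one value of $J$ with $X<JT<X+T$. We do not know whether linear decoding is needed in that theorem. The two parts of Proposition \ref{prop:noise} do not match for $J\geq2$. Users who send invalid queries are outside the model studied here.

\appendix
\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}
(a) For $j\in[1:J]$, let $q^j$ be valid for index $j$, and let $V_j=(A(q^1),\dots,A(q^j))$. Fix $j$ and put $t=(J-j+1)T$. The variable $V_{j-1}$ determines $W_1,\dots,W_{j-1}$. So by Lemma \ref{lem:cover}, $A_{\cU}(q^j)$ is independent of $W$ given $V_{j-1}$ whenever $|\cU|=t$. Also, $W_j$ is independent of $V_{j-1}$ and is determined by $A(q^j)$. With $\eta_j=H(A(q^j)\mid V_{j-1},W)$, Han's inequality gives
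\begin{align}
\eta_j\geq\max_{|\cU|=t}H(A_{\cU}(q^j)\mid V_{j-1})\geq\frac{t}{N}H(A(q^j)\mid V_{j-1})\geq\frac{t}{N}(\eta_j+L).
\end{align}
Thus $\eta_j\geq Lt/(N-t)$. The claim follows from $H(S_{[1:N]}\mid W)\geq H(V_J\mid W)=\sum_j\eta_j$.

(b) Run the scheme of Section \ref{sec:main} with messages and storage over an extension of $\F$, keeping the queries over $\F$. All its properties are preserved. Let $\mathcal{N}$ be the space of families $(F_{kl})$ that satisfy \eqref{eq:F} and \eqref{eq:Fcon} with $W=0$. We may generate the stored polynomials as $y$ times the CSA polynomials \eqref{eq:csa}, plus an independent uniform element of $\mathcal{N}$.

For each choice of $J$ valid tuples, the linear map from $\mathcal{N}$ to the answers has rank at most $JE$, by \eqref{eq:align}. Pick $\Gamma_1,\dots,\Gamma_{JE}\in\mathcal{N}$ uniformly. Their images span the image of this map with probability tending to one as the extension grows. The number of choices of tuples does not grow with the extension, so some fixed $\Gamma_1,\dots,\Gamma_{JE}$ work for all of them. Make these public, and replace the uniform element of $\mathcal{N}$ by $\sum_iR_i\Gamma_i$ with independent uniform $R_i$. The joint law of the answers to any $J$ valid tuples, given $W$, is unchanged. Each server needs only its CSA shares and $R_1,\dots,R_{JE}$. This storage is $X$-secure because the $R_i$ are independent of the messages and the shares. $\hfill\square$

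\end{document}
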